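# Minimax risks for sparse regressions: the price of conditioning on the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let ${\bf Y}={\bf X}\theta_0+\boldsymbol\epsilon$ be a Gaussian linear regression, where $\theta_0\in\mathbb R^p$ is $k$-sparse and the $n\times p$ design has independent standard normal entries. The minimax risk can be computed on average over ${\bf X}$ or conditionally on ${\bf X}$. The two answers have the same order when $\alpha=k\log(p/k)/n$ is small. This paper shows that they separate in ultra-high dimension. When $\alpha\to\infty$ and $k/n\to0$, the random design risk is $e^{(2+o(1))\alpha}$ and the conditional risk is its square, $e^{(4+o(1))\alpha}$. We determine the conditional risk up to universal constants. We then prove that a single additional observation with random covariates brings the risk back to $e^{(2+o(1))\alpha}$. For dimension reduction to $Lk$ variables, the conditional exponent is $2+2/L$. The lower bounds on the exponents extend to small Gaussian perturbations of an arbitrary design.

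## 1. Introduction

In most regression studies the covariates are random, but the analysis is carried out as if they were fixed. This is usually harmless, since the minimax rates of sparse estimation are the same under both conventions when the sample is large enough. We study what remains of this agreement when there are too many variables for consistent estimation.

### 1.1. Linear regression and statistical problems

We work in the model

$${\bf Y}={\bf X}\theta_0+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(0,\sigma^2I_n),$$

where $\theta_0$ belongs to the set $\Theta[k,p]$ of vectors of $\mathbb R^p$ with at most $k$ non-zero components. Two problems are considered.

**Inverse problem.** Estimate $\theta_0$ for the loss $\|\widehat\theta-\theta_0\|^2$. For standard Gaussian covariates, this is also the prediction loss at a new point.

**Dimension reduction.** Given an integer $L\ge1$, select a set $\widehat M$ of at most $Lk$ variables. The loss is the energy $\sum_{i\notin\widehat M}(\theta_0)_i^2$ of the discarded coefficients.

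### 1.2. Ultra-high dimensionality and conditioning

Put

$$\alpha:=\frac kn\log\Big(\frac pk\Big).$$

Verzelen [19] calls a problem ultra-high dimensional when $\alpha$ is large, and shows that minimax risks then blow up like $e^{C\alpha}$. He treats both fixed and Gaussian designs and finds that they behave similarly for the inverse problem. However, $C$ is not the same in his upper and lower bounds, so these bounds cannot distinguish a risk from its square.

This suggests a question. *Is the blow-up the same for a Gaussian design and for a typical realization of it? If not, how much of the design must stay random?* The statistician sees ${\bf X}$ in both cases. The only difference is whether the supremum over $\theta_0$ is taken before or after averaging over ${\bf X}$.

### 1.3. Our contribution and related work

For a fixed design, the bounds of Raskutti et al. [15] and Verzelen [19] involve the smallest restricted eigenvalue $\Phi_{2k,-}({\bf X})$. Up to constants, they place the risk between $\alpha\vee\Phi_{2k,-}^{-1}$ and $k\log(ep/k)\,\Phi_{2k,-}^{-1}$. The restricted eigenvalues of Gaussian matrices are studied in [3]. For a random design and $\alpha\to0$, the sharp value $2\alpha$ is due to Su and Candès [18] and Guo et al. [10]. For large $\alpha$, the scale $e^{2\alpha}$ appears in channel capacity arguments [17] and in the all-or-nothing threshold of Reeves et al. [16]. These last results use priors that do not depend on ${\bf X}$.

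We obtain three results.

1. **Conditioning squares the risk.** For a typical Gaussian matrix, the fixed design risk is of order $(p/k)^{4k/(n-2k)}$, while the random design risk is at most of order $(p/k)^{2k/(n-k)}$. Our lower bound is $n$ times the restricted eigenvalue bound.

2. **One random row removes the loss.** If we keep the $n$ fixed rows and add one observation with random covariates, the risk falls from $e^{(4+o(1))\alpha}$ to $e^{(2+o(1))\alpha}$. No normalized design has a smaller exponent.

3. **Dimension reduction interpolates.** For a fixed Gaussian matrix, the best set of $Lk$ variables discards an energy $e^{(2+2/L+o(1))\alpha}$. The lower bound holds for any normalized design perturbed by Gaussian noise of size $e^{-o(\alpha)}$.

Differences between "for all" and "for each" guarantees are known in compressed sensing, for instance for approximately sparse signals [5] and for the $\ell_\infty$ loss [4]. Intermediate models are considered in [9], and lists of sparse approximations in [1]. Here the signal is exactly sparse, the noise is independent Gaussian and the loss is quadratic. We are not aware of an earlier separation in this setting.

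Several of our tools come from coding theory, where randomized codes can outperform deterministic ones [6] and a little randomness turns list decoding into unique decoding [11, 13]. We adapt Wyner's soft covering argument [20], the extraction of spread subfamilies used in [2], and the pruning algorithm of Kopparty et al. [12].

### 1.4. Organization of the paper

Section 3 summarizes the results. They are stated precisely in Section 4 for the inverse problem and in Section 5 for dimension reduction. Open questions are discussed in Section 6. The lower bounds are proved in Section 7, the procedures are defined and analyzed in Section 8, and Section 9 contains the deviation inequalities.

## 2. Notations and preliminaries

By homogeneity we take $\sigma=1$. We write $\|\cdot\|$ for Euclidean norms, $v_S$ for the vector equal to $v$ on $S$ and to zero elsewhere, and $\mathbb R^S$ for the vectors supported in $S$. The $r$-dimensional volume of the parallelepiped spanned by $v_1,\dots,v_r$ is $\mathrm{vol}(v_1,\dots,v_r)$. The quantity $\Phi_{2k,-}({\bf X})$ is the minimum of $\|{\bf X}v\|^2$ over $2k$-sparse unit vectors. A matrix is *standard Gaussian* if its entries are independent $\mathcal N(0,1)$.

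The letters $c,C$ denote positive universal constants that may change between occurrences, and $c(\cdot),C(\cdot)$ indicate a dependence. All selections below are made in semi-algebraic families and can be taken measurable.

Throughout the paper we assume

$$k\le p^{1/3}\wedge \frac n4\qquad\text{and}\qquad \log p\le n. \tag{H}$$

The restriction $k\le p^{1/3}$ is also used in [19]. Under (H), a large $\alpha$ forces $k$, $n$ and $p$ to be large.

## 3. Main results

### 3.1. Definitions

For a fixed design, the minimax risks of the two problems are

$$\mathcal{RI}_F[k,{\bf X}]=\inf_{\widehat\theta}\sup_{\theta_0\in\Theta[k,p]}\mathbb E\|\widehat\theta-\theta_0\|^2,\qquad 
\mathcal{RD}_F[k,L,{\bf X}]=\inf_{|\widehat M|\le Lk}\ \sup_{\theta_0\in\Theta[k,p]}\mathbb E\|(\theta_0)_{\widehat M^c}\|^2,$$

where the expectation is over the noise. The risks $\mathcal{RI}_R[k,\Sigma]$ and $\mathcal{RD}_R[k,L,\Sigma]$ are defined in the same way, except that the rows of ${\bf X}$ are independent $\mathcal N(0,\Sigma)$ and the expectation includes ${\bf X}$.

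In a third experiment, ${\bf X}$ is fixed and we also observe one pair $(x,y)$, where

$$y=\langle x,\theta_0\rangle+\xi,\qquad x\sim\mathcal N(0,I_p),\quad \xi\sim\mathcal N(0,1).$$

Here $x$, $\xi$ and $\boldsymbol\epsilon$ are independent, and the expectation is over all three. The corresponding risks are $\mathcal{RI}_{F+1}[k,{\bf X}]$ and $\mathcal{RD}_{F+1}[k,L,{\bf X}]$.

In each experiment,

$$\mathcal{RD}\le 2\,\mathcal{RI}.\tag{3.1}$$

Indeed, let $\widehat M$ index the $k$ largest components of $\widehat\theta$ in absolute value. Each missed index $i\in\mathrm{supp}(\theta_0)$ can be paired with a distinct $i'\in\widehat M\setminus\mathrm{supp}(\theta_0)$, and then $(\theta_0)_i^2\le2(\widehat\theta-\theta_0)_i^2+2\widehat\theta_{i'}^{\,2}$.

### 3.2. Results

Let $\alpha\to\infty$ and $k/n\to0$ under (H), with $L$ fixed and ${\bf X}$ standard Gaussian. Table 1 gives the limit of $\alpha^{-1}\log(\text{risk})$. In the last two columns the convergence is in probability with respect to ${\bf X}$.

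**Table 1.** *Blow-up exponents.*

| | Random design | Fixed design | Fixed design and one random row |
|---|:---:|:---:|:---:|
| Inverse problem | $2$ | $4$ | $2$ |
| Reduction to $Lk$ variables | $2$ | $2+2/L$ | $2$ |

## 4. Inverse problem

### 4.1. Random design

We start with a benchmark, whose proof is standard.

**Proposition 4.1.** *Assume that $\alpha\ge C(L)$. Consider a fixed design, or a random design independent of the noise, whose columns satisfy $\mathbb E\|{\bf X}_j\|^2\le n$. The minimax risks of both problems are at least $c(L)e^{2\alpha}/\alpha$. Moreover,*

$$\mathcal{RI}_R[k,I_p]\le C\Big(\frac pk\Big)^{2k/(n-k)}.$$

**Remark 4.1. [Scope]** The lower bound covers every covariance $\Sigma$ with unit diagonal, a case left open in Section 6.1 of [19]. The columns of a standard Gaussian matrix have norm at most $3\sqrt n$ with probability at least $1-e^{-n}$, and replacing $n$ by $n+1$ changes $\alpha$ by at most one. After rescaling, the bound therefore applies to every entry of Table 1.

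### 4.2. Fixed design

**Theorem 4.2. [Conditional minimax risk]** *Assume that $\alpha\ge C$, and let ${\bf X}$ be standard Gaussian. With probability at least $1-Cp^{-1/14}$,*

$$c\Big(\frac pk\Big)^{4k/(n-2k)}\le \mathcal{RI}_F[k,{\bf X}]\le C\Big(\frac pk\Big)^{4k/(n-2k)}.$$

*In particular, $\mathcal{RI}_F[k,{\bf X}]\ge c\,\mathcal{RI}_R[k,I_p]^2$. The upper bound is achieved by least squares over $\Theta[k,p]$.*

**Remark 4.2. [Gaussian noise acts as adversarial noise]** The proof shows that the risk is of order $n/\Phi_{2k,-}({\bf X})$. This is the optimal squared error against a noise of norm $\sqrt n$ chosen by an adversary (see e.g. [8]). A two-point argument only gives $1/\Phi_{2k,-}({\bf X})$, because two Gaussian means at distance $\sqrt n$ are easy to distinguish. We show that a prior on $O(n/\log p)$ additional non-zero coefficients hides such a shift.

**Remark 4.3. [Example]** Take $p=n^3$ and $k=\lfloor n/\log\log n\rfloor$, an example from [19]. Then $1/\Phi_{2k,-}({\bf X})$ tends to zero and the lower bound of [19] is of order $\alpha$. The risk is in fact $e^{(4+o(1))\alpha}$.

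### 4.3. One random row

**Theorem 4.3. [One random observation suffices]** *Let $\varepsilon>0$. Assume that $\alpha\ge C(\varepsilon)$ and $k\le n/C(\varepsilon)$, and let ${\bf X}$ be standard Gaussian. With probability at least $1-2e^{-n}$,*

$$\mathcal{RI}_{F+1}[k,{\bf X}]\le e^{(2+\varepsilon)\alpha}.$$

**Remark 4.4. [Role of the randomness]** By Theorem 4.2, the exponent returns to $4$ if we condition on $x$ as well. The gain comes entirely from averaging over one row.

**Remark 4.5. [Mechanism]** The fixed rows reduce the problem to a short list of candidates, which may be at distance $D\approx e^{2\alpha}$ from each other. The random row confuses two isolated candidates with probability about $1/D$, and the resulting risk is about $D$. The candidates are not isolated in general, and most of the proof deals with their shape.

## 5. Dimension reduction

The lower bound is stated for a larger class of designs.

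**Theorem 5.1. [Perturbed designs]** *Let ${\bf X}^0$ be any matrix whose columns have norm at most $\sqrt n$. Let ${\bf X}={\bf X}^0+\eta{\bf G}$, where $0<\eta\le1$ and ${\bf G}$ is standard Gaussian. Assume that $\alpha\ge C(L)\log(12/\eta)$. With probability at least $1-C(L)p^{-1/14}$,*

$$\mathcal{RD}_F[k,L,{\bf X}]\ge(\eta/12)^{C(L)}\,e^{2(1+1/L)\alpha}.$$

*For $L=1$, this and (3.1) give $\mathcal{RI}_F[k,{\bf X}]\ge(\eta/12)^Ce^{4\alpha}$.*

**Proposition 5.2.** *Assume that $(L+1)k\le n/2$, and let ${\bf X}$ be standard Gaussian. With probability at least $1-e^{-n}$,*

$$\mathcal{RD}_F[k,L,{\bf X}]\le C\exp\Big[\frac{2(1+1/L)\,\alpha}{1-(L+1)k/n}\Big].$$

*The procedure achieving this bound does not use the variance.*

**Remark 5.1. [Sharpness]** For ${\bf X}^0=0$ and $\eta=1$, the two exponents agree when $k/n\to0$. The bounds match up to a factor $C(L)$ when $\alpha k\le n$.

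**Remark 5.2. [Correlated designs]** Suppose that $\Sigma$ has unit diagonal and $\Sigma\succeq\eta^2I_p$. A design with $\mathcal N(0,\Sigma)$ rows can be written ${\bf X}^0+\eta{\bf G}$ with ${\bf X}^0$ independent of ${\bf G}$. With high probability, Theorem 5.1 applies to ${\bf X}/3$ conditionally on ${\bf X}^0$. Thus no such covariance avoids the exponent $4$ as long as $\log(1/\eta)=o(\alpha)$.

## 6. Discussion

In ultra-high dimension, conditioning on the design changes the minimax rate by a power. By Proposition 4.1, a prior chosen independently of ${\bf X}$ cannot reveal this. The least favorable priors have to exploit the near-dependencies between the observed columns.

We do not determine the risk of the *best* fixed design with normalized columns. When $k/n\to0$, its exponent lies between $2$ and $4$. Theorem 5.1 shows that an exponent below $4-\varepsilon$ cannot survive a Gaussian perturbation of the entries of size $e^{-c\varepsilon\alpha}$. Whether such fragile designs exist is open.

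Our procedures are theoretical tools and are not computationally efficient. The estimator of Theorem 4.3 also uses $k$ and $\sigma$.

## 7. Proofs of the minimax lower bounds

### 7.1. Proof of the lower bound in Proposition 4.1

By (3.1), it is enough to treat dimension reduction. Form $k$ groups of $q=\lfloor p/k\rfloor$ columns. Independently in each group, pick one index uniformly and give it the coefficient $\tau/\sqrt k$. Then $\mathbb E\|{\bf X}(\theta_0-\mathbb E\theta_0)\|^2\le n\tau^2$, so that $I(\theta_0;{\bf Y}\mid{\bf X})\le\frac n2\log(1+\tau^2)$.

Let $m$ be the expected number of indices missed by $\widehat M$. Given $\widehat M$, we can describe $\theta_0$ by $\widehat M\cap\mathrm{supp}(\theta_0)$ and one index in each remaining group. Hence $H(\theta_0\mid{\bf Y},{\bf X})\le Lk\log2+m\log q$, and

$$m\log q\ge\alpha n-(L+1)k\log 2-\tfrac n2\log(1+\tau^2).$$

Taking $1+\tau^2=e^{2\alpha-2L-4}$ gives $m\log q\ge n$. The Bayes risk is $\tau^2m/k\ge\tau^2/\alpha$. ∎

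### 7.2. Families of sparse vectors

In the rest of this section, ${\bf X}={\bf X}^0+\eta{\bf G}$ is as in Theorem 5.1. Choose disjoint blocks $B_0,\dots,B_{L+1}$ of $\lfloor p/(L+2)\rfloor$ columns, and put

$$b=\log(12/\eta),\qquad h_0=\lceil130\,bn/\log p\rceil\le 131\,bn/\log p .$$

Since $\alpha\ge C(L)b$, we have $h_0\le k/8$ and $p\ge C(L)$. Write $j(v,v')=|\mathrm{supp}(v)\cap\mathrm{supp}(v')|$.

**Lemma 7.1.** *Let $h_0\le h\le k/2$. Each block supports a family $\mathcal V\subset\{0,\pm1\}^p$, depending only on ${\bf X}^0$, whose members have a common support size $s$, and such that:*

1. *$h\vee(2h-16bn/\log p)\le s\le2h$;*
2. *$|\mathcal V|\ge e^{-9bn}\,[p/((L+2)k)]^{2h}$;*
3. *$\|{\bf X}^0v\|\le\eta\sqrt{ns}$ for all $v\in\mathcal V$;*
4. *for all $v\in\mathcal V$ and $j\ge1$, a proportion at most $p^{-j/7}$ of the $v'\in\mathcal V$ satisfy $j(v,v')\ge j$.*

*Proof.* Form $h$ groups of $q=\lfloor |B_0|/h\rfloor$ columns in the block. Then $q\ge p/((L+2)k)\ge p^{0.66}$. Let $J$ consist of one uniform index from each group. Since $\mathbb E\|{\bf X}^0({\bf 1}_J-\mathbb E{\bf 1}_J)\|^2\le nh$, at least three quarters of the points ${\bf X}^0{\bf 1}_J$ lie in a ball of radius $2\sqrt{nh}$. This ball is covered by $(9/\eta)^n$ balls of diameter $\eta\sqrt{nh}$. So there is a family $\mathcal F$ of at least $e^{-bn}q^h$ sets $J$ whose images lie in the same small ball.

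Write $\mathcal F_T=\{J\in\mathcal F:T\subset J\}$, and take $T$ maximal for inclusion subject to $|\mathcal F_T|\ge q^{-3|T|/4}|\mathcal F|$. Since $|\mathcal F_T|\le q^{h-|T|}$, we get $q^{|T|}\le e^{4bn}$. Therefore

$$|T|\le 8bn/\log p\le h/2,\qquad |\mathcal F_T|\ge e^{-4bn}q^h .$$

By maximality, a set $R$ disjoint from $T$ is contained in a proportion at most $q^{-3|R|/4}$ of the members of $\mathcal F_T$.

Define $\mathcal V=\{{\bf 1}_J-{\bf 1}_{J'}:\ J,J'\in\mathcal F_T,\ J\cap J'=T\}$. The condition $J\cap J'=T$ keeps a proportion at least $1-hq^{-3/4}\ge1/2$ of the pairs, and distinct pairs give distinct vectors. This proves 1–3 with $s=2(h-|T|)$. By a union bound, the proportion in 4 is at most $2\binom sj2^jq^{-3j/4}\le p^{-j/7}$. ∎

For such a family, put

$$z_v=\frac{{\bf X}v}{\eta\sqrt s},\qquad \Lambda=\frac{s\log p}{n}\ge130 .$$

Then $z_v\sim\mathcal N(a_v,I_n)$ with $\|a_v\|\le\sqrt n$. The cross-covariance of $z_v$ and $z_{v'}$ is $\rho I_n$, with $|\rho|\le j(v,v')/s$. Property 4 implies that, for every $v$,

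$$\frac1{|\mathcal V|}\sum_{v'\in\mathcal V}p^{j(v,v')/14}\le1+2p^{-1/14}.\tag{7.1}$$

We shall use two elementary facts. First, consider two standard Gaussian vectors of $\mathbb R^n$ with cross-covariance $\rho I_n$, $|\rho|<1$. At $(g,g')$, the ratio of their joint density to the product of the marginals is at most

$$(1-\rho^2)^{-n/2}\exp\big[|\rho|(\|g\|^2+\|g'\|^2)/2\big].\tag{7.2}$$

Second, by convexity,

$$-\log(1-u)\le2u\log K\qquad\text{for } K\ge2\text{ and }0\le u\le1-1/K.\tag{7.3}$$

### 7.3. Hiding a shift of size $\sqrt n$

**Lemma 7.2.** *Let $\theta^{(0)},\dots,\theta^{(L)}$ be $(k-2h_0)$-sparse vectors that vanish on $B_{L+1}$, depend only on the columns outside $B_{L+1}$, and satisfy $\|{\bf X}(\theta^{(l)}-\theta^{(0)})\|\le\sqrt n$. With probability at least $1-C(L)p^{-1/14}$ over the columns of $B_{L+1}$, there are priors $\mu_0,\dots,\mu_L$ on $\Theta[k,p]$ such that:*

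1. *under $\mu_l$, the parameter coincides with $\theta^{(l)}$ outside $B_{L+1}$;*
2. *under $\mu_l$, the law of ${\bf Y}$ is within total variation distance $1/(4L+4)$ of $\mathcal N({\bf X}\theta^{(0)},2I_n)$.*

*Proof.* Condition on the columns outside $B_{L+1}$. Fix $l$ and put $w={\bf X}(\theta^{(0)}-\theta^{(l)})$. Apply Lemma 7.1 in $B_{L+1}$ with $h=h_0$. Let $\phi$ and $\psi$ be the densities of $\mathcal N(0,I_n)$ and $\mathcal N(w,2I_n)$, and define

$$W_v=\frac{\phi(z_v-w)}{\phi(z_v-a_v)},\qquad g(u)=\frac1{|\mathcal V|}\sum_{v\in\mathcal V}W_v\,\phi(u-z_v).$$

Then $\mathbb Eg(u)=\psi(u)$. We now bound the second moment.

Put $d_v=w-a_v$, so that $\|d_v\|\le2\sqrt n$. We have $\mathbb E[W_vW_{v'}]=e^{\rho\langle d_v,d_{v'}\rangle}$. Tilting by $W_vW_{v'}$ moves the means of $z_v$ and $z_{v'}$ to $w+\rho d_{v'}$ and $w+\rho d_v$, and leaves their covariance unchanged. Under the tilted law, the expectation of $\phi(u-z_v)\phi(u-z_{v'})$ is the density at $(u,u)$ of a Gaussian pair with these means, variances $2I_n$ and cross-covariance $\rho I_n$. With $\bar d=\rho(d_v+d_{v'})/2$, this density is at most

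$$(2\pi)^{-n}(4-\rho^2)^{-n/2}\exp\big[-\|u-w-\bar d\|^2/(2+\rho)\big].$$

A Gaussian integration gives

$$\int\frac{\mathbb E[W_vW_{v'}\phi(u-z_v)\phi(u-z_{v'})]}{\psi(u)}\,du\le \Big(1-\frac\rho2\Big)^{-n}\exp\Big[\rho\langle d_v,d_{v'}\rangle+\frac{\|\bar d\|^2}{2-\rho}\Big]\le e^{9n|\rho|}.$$

Since $\Lambda\ge130$, the last term is at most $p^{j(v,v')/14}$. By Cauchy–Schwarz and (7.1),

$$\mathbb E\|g-\psi\|_{L^1}^2\le\mathbb E\int\frac{g^2}{\psi}-1\le2p^{-1/14}.$$

Let $\mu_l$ be the law of $\theta^{(l)}+v/(\eta\sqrt s)$, where $v$ is drawn with probability proportional to $W_v$. Under $\mu_l$, the vector ${\bf Y}-{\bf X}\theta^{(l)}$ has density $g/\int g$. Its total variation distance to $\psi$ is at most $\|g-\psi\|_{L^1}$. We conclude by Markov's inequality and a union bound over $l$. ∎

### 7.4. Proof of the lower bound in Theorem 4.2

Take ${\bf X}^0=0$, $\eta=1$ and $L=1$. In this subsection, put

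$$s=2(k-2h_0),\qquad q=\lfloor p/(4k)\rfloor,\qquad \Lambda=\frac{s\log p}{n}\ge\alpha,\qquad\delta=Kq^{-s/(n-s+1)},$$

where $K$ is a large universal constant. We have $\delta\le1$ for $\alpha\ge C$.

**Step 1: a near-dependency.** We look for an $s$-sparse unit vector $v$, vanishing on $B_2$, with $\|{\bf X}v\|\le\delta\sqrt n$.

Form $s$ groups of $q$ columns outside $B_2$. Draw one uniform index in each group, and place on these indices the vector $\omega/\|\omega\|$, where $\omega$ is uniform on $[1,2]^s$. Call the result $v$. The probability $\pi=\mathbb P_{\bf X}(\|{\bf X}v\|\le\delta\sqrt n)$ does not depend on $v$ and is at least $(c\delta)^n$.

The variable $Z=\pi^{-1}\mathbb P_v(\|{\bf X}v\|\le\delta\sqrt n)$ has mean one. Its second moment is the average, over independent $v,v'$, of

$$R=\pi^{-2}\,\mathbb P_{\bf X}\big(\|{\bf X}v\|\vee\|{\bf X}v'\|\le\delta\sqrt n\big).$$

Let $\rho=\langle v,v'\rangle$ and $j=j(v,v')$. By (7.2),

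$$R\le\big[(1-\rho^2)^{-n/2}e^{n\rho}\big]\wedge\pi^{-1}.\tag{7.4}$$

The non-zero entries of $v$ lie in $[1/(2\sqrt s),2/\sqrt s]$. Hence $0\le\rho\le4j/s$ and $1-\rho^2\ge(s-j)/(4s)$. Also $\mathbb P(j\ge i)\le(s/q)^i\le p^{-i/7}$.

*Case 1: $j\le s(1-1/\Lambda)$.* By (7.3) and (7.4), $R\le\exp[n\rho(1+\log4\Lambda)]$, which is at most $p^{j/14}$ for $\Lambda\ge C$. These pairs contribute at most $1+2p^{-1/14}$.

*Case 2: $j>s(1-1/\Lambda)=s-n/\log p$.* This event has probability at most $2^sq^{-s+n/\log p}\le e^{2n}q^{-s}$. Condition on $v'$ and on the support of $v$. If $1-\rho^2\le t^2$, then $\omega$ lies within distance $2t\sqrt s$ of a fixed line. By a volume bound, this has probability at most $C^st^{s-1}$. Using (7.4) and summing over $t=2^i\delta$, the conditional mean of $R$ is at most $C^n\delta^{-(n-s+1)}$. These pairs thus contribute at most

$$C^nq^{-s}\delta^{-(n-s+1)}=C^nK^{-(n-s+1)}\le e^{-n},$$

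since $s\le n/2$ and $K$ is large.

By Chebyshev's inequality, $Z>0$ with probability at least $1-3p^{-1/14}$. The required vector then exists.

**Step 2: conclusion.** Write $v/\delta=\theta^{(1)}-\theta^{(0)}$, where both vectors are $(k-2h_0)$-sparse and vanish on $B_2$. Apply Lemma 7.2. Outside $B_2$, any estimator is at distance at least $1/(2\delta)$ from $\theta^{(0)}$ or from $\theta^{(1)}$. The two laws of ${\bf Y}$ are within total variation distance $1/4$, so $\mathcal{RI}_F[k,{\bf X}]\ge c\delta^{-2}$.

Finally, $q\ge p/(8k)$ and

$$0\le\frac{2k}{n-2k}-\frac{s}{n-s+1}\le\frac{Ch_0}n\le\frac{C}{\log p}.$$

Therefore $\delta^{-2}\ge c(p/k)^{4k/(n-2k)}$. ∎

### 7.5. Proof of Theorem 5.1

Apply Lemma 7.1 in $B_0,\dots,B_L$ with $h=\lfloor k/2\rfloor-h_0$. We obtain families $\mathcal V_0,\dots,\mathcal V_L$ whose cardinalities and support sizes satisfy

$$|\mathcal V_l|\ge N:=e^{(\alpha-C(L)b)n},\qquad s_l\ge k\Big(1-\frac{Cb}\alpha\Big)\ge k\Big(1-\frac1{2L+2}\Big).$$

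Let $\delta$ be the smallest reciprocal of an integer with $\delta\ge e^{19}N^{-(1+1/L)/n}$. For $\alpha\ge C(L)b$, we have $\delta\le2e^{19}N^{-(1+1/L)/n}$, $N\delta^n\le1$ and $N\ge e^{8n}$. Partition $[0,1)^n$ into cubic cells of side $\delta$, and write $|\mathcal A|$ for the volume of a union of cells.

**Lemma 7.3.** *Let $\mathcal V$ be one of these families, and let $\mathcal A$ be a deterministic union of cells with $N|\mathcal A|\ge e^{8n}$. Let $\mathcal A'$ be the union of the cells of $\mathcal A$ that contain some $z_v$, $v\in\mathcal V$. With probability at least $1-Cp^{-1/14}$,*

$$|\mathcal A'|\ge e^{8n}N^{-1/L}|\mathcal A|.$$

*Proof.* On $[0,1)^n$ we have $\|z-a_v\|\le2\sqrt n$, so the density $f_v$ of $z_v$ is at least $e^{-3n}$ there. The weight $w_v={\bf 1}_{\mathcal A}(z_v)/(|\mathcal A|f_v(z_v))$ has mean one and is at most $e^{3n}/|\mathcal A|$. Put

$$Z=\frac1{|\mathcal V|}\sum_vw_v,\qquad Q=\frac1{|\mathcal V|^2}\sum_{v,v'}w_vw_{v'}{\bf 1}\{z_v\text{ and }z_{v'}\text{ are in the same cell}\}.$$

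By Cauchy–Schwarz, $\mathcal A'$ contains at least $Z^2/Q$ cells.

Say that $v$ and $v'$ are *close* if $j=j(v,v')>s-n/\log p$. Each $v$ is close to at most $3^s(2p+1)^{n/\log p}\le e^{4n}$ vectors. Close pairs therefore contribute at most $e^{7n}/(N|\mathcal A|)$ to each of $\mathbb EZ^2$ and $\mathbb EQ$.

For the other pairs, $|\rho|\le j/s\le1-1/\Lambda$. By (7.2) and (7.3), the density ratio on $\mathcal A\times\mathcal A$ is at most $\exp[(nj/s)(4+\log\Lambda)]\le p^{j/14}$. From (7.1) and $N\delta^n\le1$, we obtain

$$\mathrm{Var}(Z)\le2p^{-1/14}+e^{-n},\qquad\mathbb EQ\le\frac{2\delta^n}{|\mathcal A|}+\frac{e^{7n}}{N|\mathcal A|}\le\frac{e^{8n}}{N|\mathcal A|}.$$

With probability at least $1-Cp^{-1/14}$, we thus have $Z\ge1/2$ and $Q\le e^{9n}/(N|\mathcal A|)$. Then $|\mathcal A'|\ge e^{-11n}N\delta^n|\mathcal A|$, and the choice of $\delta$ concludes. ∎

Start from $\mathcal A=[0,1)^n$ and apply the lemma successively to $\mathcal V_0,\dots,\mathcal V_L$, which involve independent columns. After $l$ steps, $1\le l\le L$, we have $N|\mathcal A|\ge e^{8nl}N^{1-l/L}\ge e^{8n}$, so the next step is allowed. At the end, some cell contains points $z_{v_0},\dots,z_{v_L}$ with $v_l\in\mathcal V_l$.

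The vectors $\theta^{(l)}=v_l/(\delta\eta\sqrt{s_l})$ satisfy ${\bf X}\theta^{(l)}=z_{v_l}/\delta$, so Lemma 7.2 applies to them. Their supports are disjoint and have total size at least $(L+1/2)k$. Given a procedure $\widehat M$, put

$$F_l=|\mathrm{supp}(\theta^{(l)})\setminus\widehat M|/k\in[0,1].$$

Then $\sum_lF_l\ge1/2$ for every ${\bf Y}$. Comparing each law of ${\bf Y}$ with their common Gaussian approximation gives $\sum_l\mathbb E_{\mu_l}F_l\ge1/4$. Under $\mu_l$, the loss is at least $F_l/\delta^2$. Hence

$$\mathcal{RD}_F[k,L,{\bf X}]\ge\frac1{(4L+4)\delta^2}\ge e^{2(1+1/L)\alpha-C(L)b}.\qquad∎$$

## 8. Procedures and proofs of the minimax upper bounds

Put ${\bf A}={\bf X}/\sqrt n$. Given $u_0\le n/2$, let $\lambda=\log(p/k)/(n-u_0)$. By Lemma 9.2 below, a standard Gaussian design has the following property with probability at least $1-e^{-n}$:

$$\mathrm{vol}(v_1,\dots,v_r)\le e^{7r+\lambda|U|}\prod_{i=1}^r\|{\bf A}v_i\|\quad\text{for all } r\ge1,\ |U|\le u_0,\ v_1,\dots,v_r\in\mathbb R^U.\tag{8.1}$$

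Let $\widehat\theta$ be a least-squares estimator over $\Theta[k,p]$. By the triangle inequality,

$$\|{\bf A}(\widehat\theta-\theta_0)\|\le2\|\boldsymbol\epsilon\|/\sqrt n.\tag{8.2}$$

### 8.1. Least squares

The upper bound of Theorem 4.2 follows from (8.2) and from (8.1) with $r=1$ and $u_0=2k$.

For Proposition 4.1, fix $\theta_0$. The vector $\widehat\theta-\theta_0$ lies in one of the $\binom pk$ deterministic spaces $\mathbb R^T+\mathbb R\theta_0$, $|T|=k$, which we enlarge if necessary to dimension $k+1$. Let $\sigma_T$ be the smallest singular value of ${\bf A}$ on such a space, and let $\nu=n-k-1$. Lemma 9.1 and Jensen's inequality give

$$\mathbb E\max_T\sigma_T^{-2}\le\Big[\binom pk(2e)^\nu\Big]^{2/\nu}\le C\Big(\frac pk\Big)^{2k/(n-k)},$$

where the last step uses (H). We conclude by (8.2) and the independence of $\boldsymbol\epsilon$ and ${\bf X}$. ∎

### 8.2. Dimension reduction: proof of Proposition 5.2

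Take $u_0=(L+1)k$ and $U_1=\mathrm{supp}(\widehat\theta)$. For $l=1,\dots,L$, define

$$\tau_l=\sup_{\theta\in\Theta[k,p]\setminus\{\widehat\theta\}}\frac{\|\theta_{U_l^c}\|}{\|{\bf A}(\theta-\widehat\theta)\|}.$$

Choose $\theta^{(l)}$ with ratio at least $\tau_l/2$, and set $U_{l+1}=U_l\cup\mathrm{supp}(\theta^{(l)})$. The procedure returns $\widehat M=U_L$.

Let $v_l=\theta^{(l)}-\widehat\theta$. Since $v_1,\dots,v_{l-1}$ and $\widehat\theta$ are supported in $U_l$,

$$\mathrm{vol}(v_1,\dots,v_L)\ge\prod_{l=1}^L\|\theta^{(l)}_{U_l^c}\|.\tag{8.3}$$

The sequence $\tau_l$ is non-increasing, so (8.1) yields $(\tau_L/2)^L\le e^{7L+\lambda(L+1)k}$. By (8.2), the risk is at most $4\tau_L^2\le Ce^{2(1+1/L)\lambda k}$. ∎

### 8.3. One random row: proof of Theorem 4.3

Let $\gamma\le1/2$ be the reciprocal of an integer, with $(2+17\gamma)(1+\gamma)\le2+\varepsilon$. Take $u_0=4k/\gamma$, which we may assume is at most $\gamma n/2$. Put

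$$a=\lambda k\in[\alpha,(1+\gamma)\alpha],\qquad\Gamma=e^{\gamma a}.$$

Since $\alpha\ge C(\varepsilon)$, a factor $\Gamma$ absorbs each factor of the form $C(\gamma)a^2$ that appears below. We fix a design satisfying (8.1) and

$$\|{\bf A}v\|\le a\|v\|\quad\text{for all $2k$-sparse }v.\tag{8.4}$$

By Lemma 9.2, both properties hold with probability at least $1-2e^{-n}$.

For $|U|\le u_0$, let $W_U\subset\mathbb R^U$ be spanned by the right singular vectors of ${\bf A}|_{\mathbb R^U}$ whose singular values are below $1/\Gamma$. Let $\Pi_U$ be the orthogonal projection onto $W_U$. Applying (8.1) to these singular vectors gives

$$\dim W_U\le 2|U|/(\gamma k).\tag{8.5}$$

Moreover, for $v\in\mathbb R^U$,

$$\|{\bf A}\Pi_Uv\|\le\|{\bf A}v\|,\qquad\|v-\Pi_Uv\|\le\Gamma\|{\bf A}v\|.\tag{8.6}$$

The estimator takes its values in

$$\mathcal L=\{\theta\in\Theta[k,p]:\ \|{\bf A}(\theta-\widehat\theta)\|\le a\}.$$

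Steps 1 and 2 do not use $(x,y)$.

**Step 1: a small set of variables.** Start from $U=\mathrm{supp}(\widehat\theta)$. As long as some $\theta\in\mathcal L$ violates

$$\|\theta_{U^c}\|\le\Gamma e^{\lambda t},\qquad t=|\mathrm{supp}(\theta)\setminus U|,\tag{8.7}$$

add its support to $U$.

Suppose that $r\le2/\gamma+1$ additions have been made, so that $|U|\le u_0$. As in (8.3), the $r$ corresponding vectors $\theta-\widehat\theta$ span a volume at least $\Gamma^re^{\lambda(|U|-k)}$. By (8.1), this volume is at most $e^{7r+\lambda|U|}a^r$. Hence $\Gamma^{r/2}\le e^a$, that is, $r\le2/\gamma$. The process therefore stops with $|U|\le3k/\gamma$, and (8.7) then holds on all of $\mathcal L$.

**Step 2: a short list of supports.** Put $R_S=\Gamma^5e^{\lambda(k-|S|)}$. We say that a set $S$ *captures* $\theta$ if

$$|S|\le(1+2\gamma)k\qquad\text{and}\qquad\|\theta_{S^c}\|\le R_S .$$

In that case $R_S\ge1$.

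Let $H=W_U+\mathbb R\widehat\theta$, which has dimension at most $7/\gamma^2$ by (8.5). Let $m=42/\gamma^4$. Draw a random set $S$ as follows. With probability $1/2$, or if $U$ is empty, take $S=U$. Otherwise, draw $i_1,\dots,i_m$ independently and uniformly in $U$, and take $S=U\setminus Z'$, where

$$Z'=\Big\{i\in U:\ |h_i|\le\sum_{l=1}^m|h_{i_l}|\ \text{ for all }h\in H\Big\}.$$

**Fact 1.** *Each $\theta\in\mathcal L$ is captured by $S$ with probability at least $c(\gamma)$.*

*Proof.* By (8.4) and (8.7), $\|{\bf A}(\theta_U-\widehat\theta)\|\le2a\Gamma e^{\lambda t}$. By (8.6), there is $w\in H$ with

$$\|\theta_U-w\|\le\beta:=2a\Gamma^2e^{\lambda t}.$$

Let $Z=U\setminus\mathrm{supp}(\theta)$ and $Z_0=\{i\in Z:w_i^2\le\beta^2/(\gamma k)\}$. Since $\|w_Z\|\le\beta$, we have $|Z\setminus Z_0|\le\gamma k$. Thus $|U\setminus Z_0|\le k-t+\gamma k$. It is enough to show that, with probability at least $c(\gamma)$,

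$$|S|\le k-t+2\gamma k\qquad\text{and}\qquad\|\theta_{S^c}\|\le\Gamma^3e^{\lambda t},\tag{8.8}$$

because the first inequality implies $\Gamma^3e^{\lambda t}\le R_S$.

If $|Z_0|\le\gamma k$, then $S=U$ satisfies (8.8). Otherwise, all the $i_l$ fall in $Z_0$ with probability at least $(\gamma^2/3)^m$. We condition on this event, so that they are independent and uniform on $Z_0$.

Among any $m+1$ linear forms on $H$, choose a basis of their span with maximal determinant. By Cramer's rule, the other forms are combinations of this basis with coefficients in $[-1,1]$. So at most $\dim H$ of the forms fail to be dominated by the sum of the absolute values of the others. By exchangeability,

$$\mathbb E|Z_0\setminus Z'|\le\frac{|Z_0|\dim H}{m+1}\le\frac{\gamma k}2 .$$

With conditional probability at least $1/2$, we have $|Z_0\setminus Z'|\le\gamma k$, which gives the first part of (8.8).

For $i\in Z'$, we have $|w_i|\le m\beta/\sqrt{\gamma k}$. Hence $\|w_{Z'}\|\le C(\gamma)\beta$, and

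$$\|\theta_{S^c}\|\le\|\theta_{U^c}\|+\|w_{Z'}\|+\beta\le\Gamma^3e^{\lambda t}.\qquad∎$$

Draw $\lceil a^2\rceil$ independent copies of $S$. Those that capture at least one point of $\mathcal L$ are called *candidates*. For each candidate $S$, choose such a point $c_S\in\mathcal L$.

**Step 3: the estimator.** Put $K_S=\{v\in W_S:\|{\bf A}v\|\le\Gamma R_S\}$. A candidate $S$ is *accepted* if

$$|y-\langle x,c_S\rangle|\le\max_{v\in K_S}\langle x,v\rangle+\Gamma^3R_S .$$

The estimator $\widetilde\theta$ equals $c_S$ for an accepted candidate of **largest** cardinality. It equals $\widehat\theta$ if no candidate is accepted.

In the next two facts, we assume that $\theta_0\in\mathcal L$ and that a candidate $S$ captures $\theta_0$. Probabilities refer to $(x,\xi)$ only.

**Fact 2.** *The candidate $S$ is rejected with probability at most $2e^{-\Gamma^2/4}$.*

*Proof.* Let $\Delta=\theta_0-c_S$. Then $\|{\bf A}\Delta\|\le2a$ and $\|\Delta_{S^c}\|\le2R_S$, so $\|{\bf A}\Delta_S\|\le4aR_S$ by (8.4). By (8.6), the vector $v=\Pi_S\Delta_S$ belongs to the symmetric set $K_S$, and $\|\Delta-v\|\le\Gamma^2R_S$. Rejection therefore implies $|\langle x,\Delta-v\rangle+\xi|>\Gamma^3R_S$. This centered Gaussian variable has variance at most $2\Gamma^4R_S^2$. ∎

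**Fact 3.** *Every candidate $T$ with $|T|\ge|S|$ satisfies*

$$\|\theta_0-c_T\|^2\ \mathbb P(T\text{ is accepted})\le\Gamma^{16}e^{2a}.$$

*Proof.* Let $\Delta=\theta_0-c_T$, $D=\|\Delta\|$ and $V=S\cup T$. The claim is immediate if $D\le2\Gamma^7e^a$, so we assume the contrary. Since $R_T\le R_S$, we have $\|\Delta_{V^c}\|\le2R_S$ and $\|{\bf A}\Delta_V\|\le\Gamma R_S$. By definition of the radii,

$$R_SR_T\,e^{\lambda|V|}\le\Gamma^{10}e^{2a}.$$

Applying (8.1) with $r=1$, first to $\Delta_V$ and then to $v\in K_T$, we get

$$DR_T\le\Gamma^{12}e^{2a},\qquad\|v\|\le e^{7+\lambda|T|}\Gamma R_T\le\Gamma^7e^a\le D/2.\tag{8.9}$$

Applying it with $r=2$, we get, for $v\in K_T$,

$$\mathrm{vol}(\Delta,v)\le\mathrm{vol}(\Delta_V,v)+2R_S\|v\|\le(e^{14}\Gamma^2+2e^7\Gamma)R_SR_Te^{\lambda|V|}\le\Gamma^{13}e^{2a}.$$

Thus the component $v^\perp$ of $v$ orthogonal to $\Delta$ satisfies

$$\|v^\perp\|\le\Gamma^{13}e^{2a}/D.\tag{8.10}$$

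Let $g=\langle x,\Delta\rangle/D$, a standard normal variable. By (8.9), $\langle x,v\rangle\le|g|D/2+\langle x,v^\perp\rangle$ for $v\in K_T$. Acceptance of $T$ therefore implies

$$\frac{|g|D}2\le\Xi:=|\xi|+\max_{v\in K_T}\langle x,v^\perp\rangle+\Gamma^3R_T .$$

The variable $\Xi$ is independent of $g$, so this event has probability at most $2\,\mathbb E\Xi/D$. By (8.5), the vectors $v^\perp$ lie in a space of dimension at most $4/\gamma$. Then (8.9) and (8.10) give

$$\mathbb E\,\Xi\le2\Gamma^3R_T+\frac{2\Gamma^{13}e^{2a}}{\sqrt\gamma\,D}\le\frac{\Gamma^{16}e^{2a}}{2D}.\qquad∎$$

**Step 4: the risk.** Let $\Omega$ be the event that $\theta_0\in\mathcal L$, that some candidate captures $\theta_0$, and that the first such candidate $S$ is accepted. By (8.2) and Facts 1 and 2, $\mathbb P(\Omega^c)\le e^{-c(\gamma)a^2}$.

On $\Omega$, we have $\widetilde\theta=c_T$ for an accepted candidate with $|T|\ge|S|$. Summing Fact 3 over the candidates gives

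$$\mathbb E\big[\|\widetilde\theta-\theta_0\|^2{\bf 1}_\Omega\big]\le\lceil a^2\rceil\,\Gamma^{16}e^{2a}.$$

Since $\widetilde\theta\in\mathcal L$, inequalities (8.1) and (8.2) always give $\|\widetilde\theta-\theta_0\|\le e^{7+2a}(a+2\|\boldsymbol\epsilon\|/\sqrt n)$. By Cauchy–Schwarz, the contribution of $\Omega^c$ is at most one. The risk is thus at most $\Gamma^{17}e^{2a}\le e^{(2+\varepsilon)\alpha}$, uniformly over $\Theta[k,p]$.

Averaging $\widetilde\theta$ over the auxiliary draws of Step 2 gives a non-randomized estimator whose risk is no larger. ∎

## 9. Deviation inequalities

**Lemma 9.1. [Products of small singular values]** *Let ${\bf G}$ be an $n\times u$ standard Gaussian matrix with $u\le n/2$. Let $\sigma_1\le\dots\le\sigma_u$ be the singular values of ${\bf G}/\sqrt n$, and put $\nu=n-u$. For $1\le r\le u$,*

$$\mathbb E\big[(\sigma_1\cdots\sigma_r)^{-\nu}\big]\le(2e)^{r\nu}.$$

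*Proof.* Let $M={\bf G}^T{\bf G}$. Let the columns of $E$ be orthonormal eigenvectors for the $r$ smallest eigenvalues of $M$, and let $V$ be an independent $u\times r$ standard Gaussian matrix. Then

$$n^{-r}(\sigma_1\cdots\sigma_r)^{-2}\det(E^TV)^2\le\det(V^TM^{-1}V).\tag{9.1}$$

We use the following classical identities in law, in which the $\chi^2$ factors of each product are independent [14, Theorems 3.2.11 and 3.2.15]:

$$\det(E^TV)^2\sim\prod_{i=1}^r\chi^2_i,\qquad\det(V^TV)\sim\prod_{i=1}^r\chi^2_{u-i+1},\qquad\frac{\det(V^TV)}{\det(V^TM^{-1}V)}\sim\prod_{i=1}^r\chi^2_{\nu+i}.$$

The first holds conditionally on $M$, and the third conditionally on $V$.

Put $m_d=\mathbb E(\chi^2_d)^{\nu/2}=2^{\nu/2}\,\Gamma((d+\nu)/2)/\Gamma(d/2)$, where $\Gamma$ now denotes Euler's function. Note that $\mathbb E(\chi^2_{\nu+1})^{-\nu/2}=1/m_1$. Raise (9.1) to the power $\nu/2$, take expectations, and use monotonicity in the degrees of freedom. This gives

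$$\mathbb E\big[(\sigma_1\cdots\sigma_r)^{-\nu}\big]\le\big(n^{\nu/2}m_u/m_1^2\big)^r.$$

The bounds $\log(t-1/2)\le(\log\Gamma)'(t)\le\log t$ yield $m_u\le n^{\nu/2}$ and $m_1\ge(\nu/e)^{\nu/2}$. The right-hand side is therefore at most $(en/\nu)^{r\nu}\le(2e)^{r\nu}$. ∎

**Lemma 9.2.** *Let ${\bf X}$ be standard Gaussian. Property (8.1) holds for all $u_0\le n/2$ with probability at least $1-e^{-n}$. If $\alpha\ge C$, property (8.4) also holds with probability at least $1-e^{-n}$.*

*Proof.* Fix $U$ of size $u\le n/2$ and $r\le u$. By Lemma 9.1 and Markov's inequality, the singular values of ${\bf A}|_{\mathbb R^U}$ satisfy

$$\sigma_1\cdots\sigma_r\ge e^{-6r}(ep/u)^{-u/(n-u)},$$

except with probability at most $e^{-2rn}/\binom pu$. Summing over $U$ and $r$ gives a total probability at most $e^{-n}$.

Since $u\log(ep/u)\le u\log(p/k)+k$, the right-hand side is at least $e^{-7r-\lambda u}$ for $u\le u_0$. Then (8.1) follows from

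$$\sigma_1\cdots\sigma_r\,\mathrm{vol}(v_1,\dots,v_r)\le\mathrm{vol}({\bf A}v_1,\dots,{\bf A}v_r)\le\prod_{i=1}^r\|{\bf A}v_i\|.$$

For (8.4), the operator norm of an $n\times2k$ standard Gaussian matrix exceeds $\sqrt n+\sqrt{2k}+t$ with probability at most $e^{-t^2/2}$ [7, Theorem II.13]. Take $t^2=4k\log p+2n$ and a union bound over the supports. We obtain $\|{\bf A}v\|\le C\sqrt{1+\alpha}\,\|v\|\le\alpha\|v\|$ for all $2k$-sparse $v$. ∎
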